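# Admissibility-Preserving Tracking of Strictly Feasible References from Every Recoverable State under Convex Joint Capacity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study output tracking for strict-feedback systems whose inputs share a bounded convex admissible set and are generated by an admissibility-preserving realization. The known guarantee is regional, uses the exact model and the full state, and rests on a compatibility inequality. For Lipschitz error dynamics with an input matrix of full row rank, we remove that inequality. Only strict feasibility of the reference remains, and it is necessary if the command is to be bounded and the input is to keep a positive distance from the boundary. An explicit command driven by the tracking error alone gives exponential tracking. It contains no plant function and no control direction. With two scalar parameters suitably tuned, it succeeds on any compact subset of the basin of an ideal controller that allocates optimally from a perfect model. With finitely many transient profiles designed offline from the model, it succeeds at any prescribed rate on any compact set of states from which bounded tracking is possible at all. Exact convergence uses gains that grow with time, and no uniformly Lipschitz finite-dimensional error feedback can replace them. Constant gains give an arbitrarily small residual error.

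## I. Introduction

Actuators that draw on one power supply must respect a limit on their combined effort as well as their individual ranges. Two questions follow: which references can be tracked within the shared limit, and from which initial states? A controller that leaves part of the capacity unused answers both too pessimistically. Using all of it is harder when actuator effectiveness is unknown, because the best division of effort is then unknown too.

Control allocation divides a demanded effort among constrained actuators, usually from a model of their effectiveness [3]. Integral control barrier functions constrain an input that is itself a controller state [4]. Neither method by itself determines the set from which the resulting loop tracks.

Funnel and prescribed-performance designs need little model information and relax their error bounds during saturation [5]. Recent error-feedback versions [6], [7] treat one input with a known gain sign and reach a residual set. Unknown control directions are listed as open in [6]. The multivariable design in [8] assumes a norm bound on the input and a gain with positive definite symmetric part.

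Unknown directions can be handled by search. Periodic switching functions [9], [10] trap an error variable at a point where the applied sign is correct, and [11] combines them with a cyclic search over coordinates. Bounded extremum seeking [12] places the cost in the phase of a bounded oscillation. High-frequency dither gives practical tracking for single-input plants of relative degree one [13], and short probing moves give nearly optimal instantaneous inputs for unknown control-affine systems [14].

The closest work is that of Kumar, Gopikannan, Kumar and Sinha [1], who extend the admissibility-preserving input realization of [2] to joint constraints (AJ-APIR). Their Theorem 2 gives admissibility, bounded signals and exponential tracking for a known single-output plant under state feedback. It applies on Lyapunov sublevels that are *compatible* [1, Definition 3]. Compatibility has two parts: strict feasibility of the reference, and an inequality involving the worst realization gain over an invariant set of inputs.

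We keep the realization of [1] and change the command. Our contributions, under Assumptions 1 and 2 below, are as follows.

- The compatibility inequality is removed (Theorem 2), and strict feasibility is shown to be necessary (Theorem 3).
- The sublevel set is replaced by an arbitrary compact subset of the recoverable set, outside which no controller can succeed (Theorem 3). This step uses the model and the reference offline.
- The online law measures only the tracking error and needs no sign or definiteness information. Several outputs, Lipschitz time-varying disturbances and nonsmooth convex admissible sets are allowed.
- For a known single-output model, a memoryless command retains the exact estimate of [1] under the weakest possible condition (Proposition 1). For error feedback, our exact tracking uses growing gains, and uniformly Lipschitz controllers cannot replace them (Proposition 2).

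The trapping mechanism comes from [9], [10], and search along a dense curve goes back to Mårtensson [15]. We also use the Frank–Wolfe step [16], a high-gain differentiator [17], and growing gains for exact tracking as in [18]. Covering a controllable set by neighborhoods of open-loop trajectories is a standard idea [19]. The new step is to show that one trapped scalar phase performs optimal constrained allocation, accurately enough to use every positive margin.

Finally, we revisit the tracking example of [1]. No sublevel is compatible there, whereas our theorem covers every bounded set of initial states.

## II. Problem Formulation and Input Realization

Consider the plant

$$
\dot x_i=f_i(\bar x_i)+g_i(\bar x_i)x_{i+1}\ \ (i<n),\qquad \dot x_n=f_n(\bar x_n)+g_n^\top(\bar x_n)u,\qquad y=x_1, \tag{1}
$$

with $x_i\in\mathbb R^q$, $\bar x_i=(x_1,\dots,x_i)$ and $u\in\mathbb R^m$. The setting of [1] is $q=1$. Put $e=y-y_d$ and $E=(e,\dot e,\dots,e^{(n-1)})$. All norms are Euclidean or induced.

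Suppose that $g_1,\dots,g_{n-1}$ are everywhere invertible and $g_n$ has rank $q$. Let $f_i,g_i$ be of class $C^{n-i+1}$, which is the smoothness used by the recursion in [1]. Let $y_d$ and its first $n+1$ derivatives be bounded and continuous. Then $y^{(i-1)}$ equals $g_1\cdots g_{i-1}x_i$ plus a function of $\bar x_{i-1}$. Hence $x\mapsto(y,\dots,y^{(n-1)})$ is a global diffeomorphism, $x$ is bounded exactly when $E$ is, and

$$
e^{(n)}=a(t,E)+B(t,E)u,\qquad B=g_1\cdots g_{n-1}g_n^\top. \tag{2}
$$

Except in Proposition 1, we use only the form $e^{(n)}=a+Bu$ and the following property.

**Assumption 1.** For every $R$, the maps $a$ and $B$ are bounded and Lipschitz on $[0,\infty)\times\{|E|\le R\}$, and $BB^\top$ is uniformly positive definite there.

The dependence on $t$ may include disturbances and drifting actuator effectiveness. The input is produced by

$$
\dot u=G(u)u_c-p_2u,\qquad p_2>0,\quad u(0)\in\mathcal U. \tag{3}
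$$

**Assumption 2.** The set $\mathcal U\subset\mathbb R^m$ is bounded, open and convex, and contains $0$. The matrix $G$ is Borel measurable and invertible on $\mathcal U$. Both $G$ and $G^{-1}$ are bounded on compact subsets of $\mathcal U$.

The joint admissible set and the anisotropic gain of [1] satisfy this assumption. Where the normal vector used in [1] is undefined, any fixed unit vector may be substituted. We write $\Gamma(u)=\inf\{c>0:u\in c\,\mathcal U\}$ for the gauge of $\mathcal U$.

**Definition 1 (Strict feasibility).** The reference is *strictly feasible* if there are $T_0\ge0$ and a compact $\mathcal C\subset\mathcal U$ such that $a(t,0)+B(t,0)u=0$ has a solution in $\mathcal C$ for every $t\ge T_0$.

This is the first part of compatibility in [1], required here only for large times.

**Definition 2 (Recoverable set).** A state $E_0$ belongs to $\mathcal R$ if some measurable input with values in $\overline{\mathcal U}$ gives a bounded solution of (2) on $[0,\infty)$ with $E(0)=E_0$ and $e(t)\to0$.

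The input in this definition may be discontinuous, may lie on the boundary, and need not obey (3).

**Problem 1.** Design $u_c$ so that

1. $u$ stays in a compact subset of $\mathcal U$;
2. the plant and controller states are bounded;
3. $e$ tends to zero exponentially;
4. $u_c$ is bounded.

No controller solves Problem 1 from a state outside $\mathcal R$. In particular, $\mathcal R$ contains every state covered by [1, Theorem 2].

## III. Phase-Locked Command Design

We parametrize the command by a gain $\kappa>0$ and a target $w(t)\in\overline{\mathcal U}$:

$$
u_c=\kappa\,G(u)^{-1}(w-u),\qquad\text{so that}\qquad \dot u=\kappa(w-u)-p_2u. \tag{4}
$$

Items 1 and 4 of Problem 1 then hold regardless of the plant.

**Theorem 1.** *Under Assumption 2, for every measurable target $w$ with values in $\overline{\mathcal U}$, the input remains in the compact set*

$$
\mathcal K=\Big\{u:\Gamma(u)\le\max\Big\{\Gamma(u(0)),\frac{\kappa}{\kappa+p_2}\Big\}\Big\}\subset\mathcal U, \tag{5}
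$$

*and $|u_c|\le\kappa\,\operatorname{diam}(\mathcal U)\sup_{\mathcal K}\|G^{-1}\|$.*

*Proof.* By variation of constants, $u(t)$ is a convex combination of $u(0)$ and $\frac{\kappa}{\kappa+p_2}\bar w(t)$, where $\bar w(t)\in\overline{\mathcal U}$ is a weighted mean of past targets. Convexity of $\Gamma$ gives (5). The command bound follows from (4). ∎

The target is constructed in four steps. Fix rates $0\le\lambda<\lambda_0$ and a parameter $\epsilon\in(0,1]$, and put

$$
\psi(t)=\epsilon\exp(-\lambda t),\qquad h(t)=\epsilon\psi(t),\qquad \beta=\sqrt\kappa .
$$

*Step 1: the demand.* Choose $k_i$ so that all roots of $z^n+\sum_{i<n}k_iz^i$ have real part less than $-\lambda_0$. A *profile* is a Lipschitz function $b:[0,\infty)\to\mathbb R^q$ that vanishes for large $t$. The choice $b=0$ is allowed. The demanded value of $e^{(n)}$ is

$$
F(t,E)=b(t)-\sum_{i<n}k_ie^{(i)}. \tag{6}
$$

*Step 2: the differentiator.* Let $z^{n+1}+\sigma_0z^n+\dots+\sigma_n$ be Hurwitz. With $\hat e_{n+1}\equiv0$, set

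$$
\dot{\hat e}_i=\hat e_{i+1}+\sigma_ih^{-(i+1)}(e-\hat e_0),\qquad \hat e_i(0)=0,\qquad 0\le i\le n. \tag{7}
$$

Write $\hat E=(\hat e_0,\dots,\hat e_{n-1})$.

*Step 3: the search curve.* Choose rationally independent $\omega_1,\dots,\omega_m$, and $R_0$ with $\mathcal U\subset[-R_0,R_0]^m$. Define

$$
\gamma_0(\theta)=R_0(\sin\omega_1\theta,\dots,\sin\omega_m\theta),\qquad \gamma(\theta)=\frac{\gamma_0(\theta)}{\max\{1,\Gamma(\gamma_0(\theta))\}}.
$$

This curve is Lipschitz and has the following property.

> **(S)** For each $\delta>0$ there is $\ell>0$ such that $\gamma$ maps every interval of length $\ell$ onto a $\delta$-dense subset of $\overline{\mathcal U}$.

Indeed, $\gamma$ is the image of a linear orbit on the torus under a Lipschitz map onto $\overline{\mathcal U}$. The orbit is dense by Kronecker's theorem, and its segments of equal length are translates of one another.

*Step 4: the phase.* Set

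$$
w=\gamma(\theta),\qquad \theta=\frac{|\hat e_n-F(t,\hat E)|}{\psi(t)}+\beta\int_0^t\frac{dt'}{\psi(t')}. \tag{8}
$$

The closed loop in $(E,u,\hat e)$ is continuous in time and locally Lipschitz in the state. Its solution is unique and continues as long as $E$ is bounded.

**Remark 1.** The second term of $\theta$ moves the target through $\overline{\mathcal U}$. When the target reaches a point that reduces the mismatch quickly, the first term decreases and stops the motion. The phase therefore cannot pass a useful target. A phase that does not advance forces the mismatch to fall at speed about $\beta$.

We compare this controller with one that has complete information.

**Definition 3 (Ideal loop).** Let $W(t,E)=a(t,E)+B(t,E)\overline{\mathcal U}$, and let $\Pi(t,E)$ be the point of $W(t,E)$ nearest to $F(t,E)$. The *ideal loop* is

$$
e^{(n)}=\Pi(t,E). \tag{9}
$$

Its *basin* $\mathcal D(b)$ consists of the initial states from which every maximal solution exists on $[0,\infty)$ and satisfies $E(t)\to0$.

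The map $\Pi$ is continuous, because $W$ is convex and compact and varies continuously. The ideal loop uses the exact model, the full state and instantaneous least-squares allocation over the closed set.

For the next three lemmas, fix $R$ and a closed-loop solution with $|E(0)|\le R$. Let $I$ be the largest interval starting at $0$ on which $|E|\le R$. Define

$$
s=e^{(n)}-F,\qquad J=|s|,\qquad d=|\Pi-F|,
$$

and put $\nu=s/J$ where $s\ne0$. Almost everywhere on $I$,

$$
\dot s=\kappa B(w-u)+D,\qquad D=\dot a+\dot Bu-p_2Bu-\dot F, \tag{10}
$$

where dots denote total derivatives.

Since $u\in\mathcal U$, the bound on $\dot E$ does not involve $\kappa$ or $\epsilon$. Also, $d=\min_{u'\in\overline{\mathcal U}}|a+Bu'-F|$ is a minimum of uniformly Lipschitz functions. Hence one constant $M\ge1$ bounds

$$
\operatorname{diam}\mathcal U,\quad |\dot E|,\quad \|B\|,\quad \|\dot B\|,\quad J,\quad |\dot F|,\quad |\dot d|,\quad |D|
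$$

on $I$, independently of $\kappa$, $\epsilon$, the target and the initial conditions. Then $L=(\kappa+p_2+2)M^2$ bounds $|\dot u|$, $|e^{(n+1)}|$ and $|\dot s|+|\dot d|$.

In the lemmas, constants and thresholds on $\epsilon$ may depend on $R$, $\kappa$ and the other fixed data. They do not depend on $\epsilon$, on time or on the initial conditions.

**Lemma 1 (Differentiation error).** *There is $C_1$ such that, for small $\epsilon$,*

$$
|\hat e_i(t)-e^{(i)}(t)|\le C_1\epsilon\,\psi(t)\qquad(0\le i\le n,\ t\in I,\ t\ge\epsilon).
$$

*Proof.* The scaled errors $\zeta_i=(\hat e_i-e^{(i)})/h^{n+1-i}$ satisfy

$$
h\dot\zeta=(A_o+\lambda h\Lambda)\zeta-(0,\dots,0,e^{(n+1)}).
$$

Here $A_o$ is the Hurwitz block companion matrix of the $\sigma_i$, and $\Lambda=\operatorname{diag}(n+1,\dots,1)\otimes I_q$. Let $A_o^\top P+PA_o=-\mathrm{Id}$ and $Z=(\zeta^\top P\zeta)^{1/2}$. Since $h\le\epsilon^2$, for small $\epsilon$ we have $h\dot Z\le-c_1Z+c_2L$, with $c_1,c_2>0$ depending only on $P$. Thus

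$$
Z(t)\le Z(0)\exp(-c_1t/\epsilon^2)+c_2L/c_1 .
$$

As $Z(0)=O(\epsilon^{-2n-2})$, the first term is at most $1$ for $t\ge\epsilon$ and small $\epsilon$. Finally, $h^{n+1-i}\le h=\epsilon\psi$. ∎

Now fix $\alpha\in(0,1]$ and suppose that

$$
\beta=\sqrt\kappa\ \ge\ 2M(1+\lambda_0+2/\alpha). \tag{11}
$$

**Lemma 2 (Phase locking).** *There are $\tau,N>0$ with the following property for small $\epsilon$. Let $t'\ge\epsilon$ and $t''=t'+\tau\psi(t')\in I$. Suppose that $J(t')\ge N\psi(t')$ and that some $w^*\in\overline{\mathcal U}$ satisfies*

$$
\nu^\top B(w^*-u)\le-\alpha\quad\text{at time }t'. \tag{12}
$$

*Then $J(t'')\le J(t')-\frac\beta2(t''-t')$.*

*Proof.* Take $\ell$ from (S) with $\delta=\alpha/(8M)$. Put $\tau=2\ell/\beta$ and $N=16L\tau M^2/\alpha$. On $[t',t'']$,

$$
|s-s(t')|\le L\tau\psi(t')\le\frac{\alpha J(t')}{16M^2}.
$$

Hence $s\ne0$ and $|\nu-\nu(t')|\le2|s-s(t')|/J(t')\le\alpha/(8M^2)$. On the same interval, $B$ and $u$ change by $O(\epsilon)$.

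Introduce the exact phase $\vartheta=J/\psi+\beta\int_0^t\psi^{-1}$. Lemma 1 gives $|\theta-\vartheta|=O(\epsilon)$. By (S), there is $\theta^*\in[\vartheta(t'),\vartheta(t')+\ell]$ with $|\gamma(\theta^*)-w^*|\le\alpha/(8M)$.

Consider the times in $[t',t'']$ at which $\theta^*\le\vartheta\le\theta^*+\epsilon$. At these times $\gamma(\theta)=\gamma(\theta^*)+O(\epsilon)$. Comparison with (12) gives, for small $\epsilon$,

$$
\nu^\top B(\gamma(\theta)-u)\le-\alpha+\frac\alpha8+\frac\alpha8+O(\epsilon)\le-\frac\alpha2 .
$$

By (10), at almost all such times,

$$
\psi\dot\vartheta=\dot J+\lambda J+\beta\le-\frac{\kappa\alpha}2+(1+\lambda)M+\beta<0 .
$$

The last inequality holds because (11) gives $\kappa\alpha/2\ge2\beta$ and $\beta>(1+\lambda)M$.

The absolutely continuous function $\vartheta$ starts at or below $\theta^*$, so it cannot exceed $\theta^*$. Thus $\vartheta(t'')\le\vartheta(t')+\ell$. Since $\psi$ is nonincreasing,

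$$
\frac{J(t'')}{\psi(t')}\le\frac{J(t'')}{\psi(t'')}\le\frac{J(t')}{\psi(t')}+\ell-\beta\tau=\frac{J(t')}{\psi(t')}-\frac{\beta\tau}2 .
$$

Multiplying by $\psi(t')$ completes the proof. ∎

**Lemma 3 (Recovery of the ideal allocation).** *Under (11), there is $C_2$ such that the following hold for small $\epsilon$.*

*(a) For $t\in I$ with $t\ge\alpha$, one has $|e^{(n)}-\Pi(t,E)|\le2\sqrt{M\alpha}$.*

*(b) Suppose that $I=[0,\infty)$, that $T\ge1$, and that along the solution $W$ contains the closed ball of radius $\alpha$ about $F$ for all $t\ge T$. Then*

$$
J(t)\le C_2\big[\exp(-\lambda_0(t-T))+\psi(t)\big]\qquad(t\ge T).
$$

*Proof.* Define $t_0=\epsilon$, $\Delta_j=\tau\psi(t_j)$ and $t_{j+1}=t_j+\Delta_j$. Then $\Delta_j\le\tau\epsilon$. Also $t_j\to\infty$, since $\psi$ is bounded away from zero on bounded intervals.

*Part (a).* Put $H=J-d\in[0,M]$, and let $t_{j+1}\in I$. Suppose that $H(t_j)\ge\alpha$. Then $J(t_j)\ge N\psi(t_j)$ for small $\epsilon$. Choose $w^*\in\overline{\mathcal U}$ with $a+Bw^*=\Pi$ at $t_j$. At that time,

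$$
\nu^\top B(w^*-u)=\nu^\top(\Pi-F)-J\le d-J\le-\alpha .
$$

Lemma 2 and (11) give

$$
H(t_{j+1})\le H(t_j)-(\beta/2-M)\Delta_j\le H(t_j)-(2M/\alpha)\Delta_j .
$$

If instead $H(t_j)<\alpha$, then $H(t_{j+1})\le\alpha+L\tau\epsilon$. By induction,

$$
H(t_j)\le\max\{M-(2M/\alpha)(t_j-\epsilon),\ \alpha+L\tau\epsilon\}.
$$

For $t\ge\alpha$ and small $\epsilon$, the last grid point $t_j\le t$ satisfies $t_j-\epsilon\ge\alpha/2$. Hence $H(t)\le\alpha+2L\tau\epsilon\le2\alpha$. Since $e^{(n)}$ lies in the convex set $W$, the projection inequality yields

$$
|e^{(n)}-\Pi|^2\le J^2-d^2\le2MH\le4M\alpha .
$$

*Part (b).* Let $t_j\ge T$ and suppose that $J(t_j)\ge N\psi(t_j)$. Choose $w^*\in\overline{\mathcal U}$ with $a+Bw^*=F-\alpha\nu$ at $t_j$. Then $\nu^\top B(w^*-u)=-\alpha-J$, so Lemma 2 applies. Since $\beta/2\ge\lambda_0M\ge\lambda_0J$,

$$
J(t_{j+1})\le(1-\lambda_0\Delta_j)J(t_j)\le\exp(-\lambda_0\Delta_j)J(t_j).
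$$

If $J(t_j)<N\psi(t_j)$, then $J(t_{j+1})\le N'\psi(t_{j+1})$ with $N'=(N+L\tau)\exp(\lambda\tau)$. Let $t_{j_0}\le T+\tau$ be the first grid point not less than $T$. As $\lambda_0>\lambda$, induction gives

$$
J(t_j)\le\max\{M\exp(-\lambda_0(t_j-t_{j_0})),\ N'\psi(t_j)\}\qquad(j\ge j_0).
$$

On $[t_j,t_{j+1}]$ we have $J(t)\le J(t_j)+L\tau\psi(t_j)$, and on $[T,t_{j_0}]$ we have $J\le M$. All steps have length at most $\tau$, so the claim follows. ∎

**Theorem 2 (Tracking without compatibility).** *Let Assumptions 1 and 2 hold, and let the reference be strictly feasible. Fix a profile $b$ and a compact set $K\subset\mathcal D(b)$. There are an open set $O\supset K$ and $\kappa^*>0$ such that, for every $\kappa\ge\kappa^*$, there exist $\epsilon^*,C>0$ with the following property. For all $\epsilon\le\epsilon^*$, $E(0)\in O$ and $u(0)\in\mathcal U$, the solution under the controller (4), (6)–(8) exists for all $t\ge0$, and:*

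1. *$u(t)$ lies in the compact set (5);*
2. *the plant and differentiator states are bounded;*
3. *the error satisfies*
$$
|E(t)|+|e^{(n)}(t)|\le C\big[\exp(-\lambda_0t)+\epsilon\exp(-\lambda t)\big]; \tag{13}
$$
4. *$u_c$ obeys the bound of Theorem 1, which does not depend on $\epsilon$.*

*For $\lambda>0$ this solves Problem 1. For $\lambda=0$ all gains are constant and the ultimate error is at most $C\epsilon$.*

*Proof.* We construct a terminal region, show that the solution reaches it, and then estimate the decay.

*Terminal region.* By strict feasibility and the rank condition, there is $\mu>0$ such that $W(t,0)$ contains the ball of radius $2\mu$ about $0$ for $t\ge T_0$. Increase $T_0$ so that $T_0\ge1$ and $b=0$ on $[T_0,\infty)$. On unit vectors, the support function of $W(t,E)-F(t,E)$ is Lipschitz in $E$ near $0$, uniformly in $t$. Hence there is $r>0$ such that $W$ contains the closed ball of radius $\mu$ about $F$ whenever $t\ge T_0$ and $|E|\le r$. In that region $\Pi=F$.

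For $t\ge T_0$ we have $\dot E=AE+(0,\dots,0,s)$, where $A$ is the block companion matrix of the $k_i$. Thus, for some $c_A\ge1$ and $\lambda_1>\lambda_0$, and all $t\ge T\ge T_0$,

$$
|E(t)|\le c_A\exp(-\lambda_1(t-T))|E(T)|+c_A\int_T^t\exp(-\lambda_1(t-t'))J(t')\,dt'. \tag{14}
$$

Put $r_0=r/(4c_A)$.

*Reaching the terminal region.* We use Kamke's convergence theorem [20, Ch. II, Theorem 3.2]. For a continuous right-hand side, any sequence of maximal solutions with convergent initial values has a subsequence converging to a maximal solution, uniformly on compact subintervals of the latter's domain. Consequently, the solutions of (9) starting in $K$ form a compact set under locally uniform convergence.

Each of them satisfies $|E(T)|<r_0$ at some $T\ge T_0$, and this condition is open. By compactness, there is $T_1$ such that $T$ can always be chosen in $[T_0,T_1]$. Choose $R\ge r+1$ so that all these solutions satisfy $|E|\le R-1$ on $[0,T_1]$. This fixes $M$.

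We claim that some $\delta\in(0,1)$ has the following property. Let a solution of (2), with input in $\overline{\mathcal U}$, satisfy

$$
\operatorname{dist}(E(0),K)<\delta,\qquad |e^{(n)}-\Pi(t,E)|\le\delta\quad(t\in I,\ t\ge\delta).
$$

Then $[0,T_1]\subset I$, and $|E(T)|<r_0$ for some $T\in[T_0,T_1]$.

Otherwise, take counterexamples with $\delta\to0$. Freeze each one when its norm first reaches $R$, or at $T_1$ if that comes first. The frozen curves are $M$-Lipschitz. Along a subsequence, they converge uniformly on $[0,T_1]$ and their freezing times converge. Passing to the limit in the integral equation shows that the limit solves (9) from $K$ up to the limiting freezing time. Its norm is therefore at most $R-1$, so late members of the subsequence never reach $R$ on $[0,T_1]$. The limit then solves (9) on all of $[0,T_1]$ and satisfies $|E(T)|<r_0$ for some $T\in[T_0,T_1]$. Late members do so too, which is a contradiction.

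Decrease $\delta$ so that $c_A\delta/\lambda_1\le r/4$, and set

$$
O=\{E:\operatorname{dist}(E,K)<\delta\},\qquad \alpha=\min\Big\{\mu,\frac{\delta^2}{4M}\Big\},\qquad \kappa^*=4M^2\Big(1+\lambda_0+\frac2\alpha\Big)^2 .
$$

For $\kappa\ge\kappa^*$ and small $\epsilon$, Lemma 3(a) shows that the claim applies to every closed-loop solution starting in $O$.

*Convergence.* Let $T$ be the time given by the claim. For $t\ge T$, and as long as $|E|\le r$, we have $\Pi=F$ and hence $J\le\delta$. Then (14) gives $|E|\le r/2$. The solution therefore never leaves the terminal region, and $I=[0,\infty)$.

Lemma 3(b) now applies. Insert its bound in (14), and use $\lambda_1>\lambda_0>\lambda$, $T\le T_1$ and $e^{(n)}=F+s$. This proves (13) for $t\ge T$. On $[0,T]$ it follows from $|E|\le R$ and $|e^{(n)}|\le M$ after enlarging $C$. Lemma 1 gives item 2, and Theorem 1 gives items 1 and 4. ∎

The next theorem shows that neither the class of references nor the set of initial states can be enlarged.

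**Theorem 3 (Necessity and maximal domain).** *Let Assumptions 1 and 2 hold.*

*(a) Suppose that some solution of (2)–(3) has bounded $E$, bounded $u_c$, input in a compact subset of $\mathcal U$, and $e\to0$. Then the reference is strictly feasible.*

*(b) If the reference is strictly feasible, then $\mathcal R=\bigcup_b\mathcal D(b)$ for every choice of $\lambda_0$ and the $k_i$ in Step 1.*

*(c) Let the reference be strictly feasible, let $K\subset\mathcal R$ be compact, and let $\lambda>0$. One error-feedback controller solves Problem 1 at rate $\lambda$ for all $E(0)\in K$ and all $u(0)\in\mathcal U$. It makes a single choice from a finite list of profiles and then applies (4), (6)–(8).*

*In particular, Problem 1 is solvable from $(E(0),u(0))$ if and only if the reference is strictly feasible and $E(0)\in\mathcal R$.*

*Proof.* *Part (a).* By (3), $u$ is Lipschitz. By (2), so are $e,\dots,e^{(n)}$. Repeated use of Barbalat's lemma gives $E\to0$ and $e^{(n)}\to0$. Hence $a(t,0)+B(t,0)u(t)\to0$. With $a$ and $B$ evaluated at $(t,0)$, put

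$$
u^*=u-B^\top(BB^\top)^{-1}(a+Bu).
$$

Then $a+Bu^*=0$ and $u^*-u\to0$. So $u^*$ eventually lies in a fixed compact subset of $\mathcal U$.

*Part (b).* Theorem 2 with $\lambda>0$ gives $\mathcal D(b)\subset\mathcal R$. For the reverse inclusion, take $T_0$, $r$ and $r_0$ from the proof of Theorem 2 for the zero profile.

Let $E_0\in\mathcal R$, with an input as in Definition 2. Since $e^{(n)}$ is bounded, Barbalat's lemma gives $E\to0$. Choose $T\ge T_0$ with $|E(T)|<r_0$. Scale the input by a factor slightly less than one and mollify it. This gives a smooth input $\bar u$, with values in a compact subset of $\mathcal U$, arbitrarily close to the original in $L^1[0,T]$. By Gronwall's inequality, we can arrange that its solution $\bar E$ from $E_0$ exists on $[0,T]$ and has $|\bar E(T)|<r_0$.

On $[0,T]$ define the Lipschitz function

$$
b=\bar e^{(n)}+\sum_{i<n}k_i\bar e^{(i)} .
$$

Along $\bar E$, the demand $F=a+B\bar u$ is uniformly interior to $W$. Near this curve, (9) is therefore the linear equation $e^{(n)}=F$. Hence $\bar E$ is its only solution from $E_0$ on $[0,T]$.

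Extend $b$ linearly to zero on $[T,T']$, and by zero afterwards. On bounded sets, the speed of (9) has a bound independent of $b$. If $T'-T$ is small, every solution therefore has $|E(T')|<r_0$. From then on it obeys $\dot E=AE$, stays in $|E|<r$, and tends to zero. Thus $E_0\in\mathcal D(b)$.

*Part (c).* Fix $\lambda_0>\lambda$ and the $k_i$. By (b), Theorem 2 applies to each single point of $K$ with a suitable profile. Cover $K$ by finitely many of the resulting open sets $O_j$, with profiles $b_j$. Choose $\rho>0$ so that every ball of radius $2\rho$ centered in $K$ lies in some $O_j$. Take $\kappa$ above all the corresponding thresholds.

Use $w=0$ on $[0,\epsilon)$. For small $\epsilon$, Lemma 1 gives $|\hat E(\epsilon)-E(0)|<\rho$. At time $\epsilon$, select the first $j$ such that the ball of radius $\rho$ about $\hat E(\epsilon)$ lies in $O_j$. Such an index exists, and then $E(0)\in O_j$. The proofs of Lemmas 1–3 and Theorem 2 use (8) only for $t\ge\epsilon$. They therefore apply with the profile $b_j$, provided $\epsilon$ is below finitely many thresholds. ∎

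**Remark 2 (Information used and limitations).** With $b=0$, the control formulas contain only $n$, $\mathcal U$, $G$ and design constants. If Definition 1 holds with $T_0=0$, then $\mathcal D(0)$ contains the ball $|E|<r_0$. The thresholds $\kappa^*$ and $\epsilon^*$ do depend on the plant, the reference and $K$. The profiles in Theorem 3 are built from the model and the reference. The bound (13) is uniform on $O$ but is not proportional to the initial error. We assume noise-free measurement, and we do not treat zero dynamics or a prescribed limit on $\dot u$.

When the model is known, (4) also preserves the exact estimate of [1]. Consider (1) with $q=1$. Let $z$, $\varrho=g_n^\top u-\eta_n$ and $u_c^*$ be the backstepping errors and the scalar command of [1, Section III]. Whenever

$$
g_n^\top G(u)u_c=u_c^*, \tag{15}
$$

the errors $(z,\varrho)$ obey a locally Lipschitz system that does not involve $u$. By [1], its solution satisfies

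$$
|z(t)|^2+\varrho(t)^2\le\big(|z(0)|^2+\varrho(0)^2\big)\exp(-2\bar\lambda t), \tag{16}
$$

where $\bar\lambda$ is the backstepping rate. This solution determines a bounded state $x(t)$ and an effective input $v(t)=\eta_n+\varrho$.

**Proposition 1 (Known model).** *Under the hypotheses on (1) in Section II and Assumption 2, fix an initial condition. Problem 1 has a solution satisfying (15) if and only if, for some $\mu>0$,*

$$
[v(t)-\mu,\ v(t)+\mu]\subset g_n^\top(x(t))\,\overline{\mathcal U}\qquad(t\ge0). \tag{17}
$$

*In that case, for large $\kappa$, a memoryless solution is given by (4), with $w$ the least-norm point of $\overline{\mathcal U}$ such that $g_n^\top w=g_n^\top u+u_c^*/\kappa$. It satisfies (16).*

*Proof.* If $u$ stays in a compact subset of $\mathcal U$, then (17) holds because $|g_n(x(t))|$ is bounded away from zero.

Conversely, assume (17). Along $x(t)$, the quantity $|u_c^*|$ has a bound $M^*$ that is uniform in $u\in\overline{\mathcal U}$, since it is a continuous function of bounded arguments. Take $\kappa>2M^*/\mu$. Along the error solution, the value prescribed for $g_n^\top w$ is at least $\mu/2$ from the endpoints of $g_n^\top\overline{\mathcal U}$. So $w$ is defined and continuous nearby, and local solutions exist. Each satisfies (15) and hence follows the error solution. Theorem 1 confines $u$ and bounds $u_c$, so each continues for all time. ∎

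In particular, every initial condition covered by [1, Theorem 2] satisfies (17).

For error feedback, the growing gains cannot be traded for a uniformly Lipschitz design. This is a form of the internal model principle [21].

**Proposition 2.** *Consider $\dot y=u_1$ and a controller $\dot\chi=\mathcal F(t,\chi,e)$, $\chi\in\mathbb R^k$, whose state includes $u$. Suppose that $\mathcal F$ is continuous and that, on bounded sets of $(\chi,e)$, it is bounded and Lipschitz in $(\chi,e)$, uniformly in $t$. Then there is a strictly feasible smooth reference, bounded together with each of its derivatives, for which no bounded closed-loop solution has $e\to0$.*

*Proof.* Let $\mathcal V$ be a small ball about $0$ in a $(k+1)$-dimensional space of smooth functions supported in $(0,1)$. For integers $j\ge0$ and $N\ge1$, consider the solutions of $\dot\chi=\mathcal F(t,\chi,0)$ with $|\chi|\le N$ on $[j,j+1]$. Let $\mathcal S_{j,N}\subset C[0,1]$ consist of their components $u_1(j+\cdot)$.

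By Gronwall's inequality, $\mathcal S_{j,N}$ is a Lipschitz image of a bounded subset of $\mathbb R^k$. It is covered by $C_N\delta^{-k}$ balls of radius $\delta\le1$, with $C_N$ independent of $j$. Covering $\{\dot f:f\in\mathcal V\}$ requires at least a positive multiple of $\delta^{-k-1}$ balls of radius $2\delta$. Hence there are $\delta_N>0$ and $f_{j,N}\in\mathcal V$ with $\operatorname{dist}(\dot f_{j,N},\mathcal S_{j,N})\ge\delta_N$.

Let $(N_j)$ take each positive integer value infinitely often, and put $y_d(j+t)=f_{j,N_j}(t)$ for $t\in[0,1]$. This reference is strictly feasible when $\mathcal V$ is small.

Suppose that a solution has $|\chi|\le N-1$ and $e\to0$. Barbalat's lemma gives $u_1-\dot y_d\to0$. By Gronwall's inequality, on $[j,j+1]$ the unforced controller solution from $\chi(j)$ differs from $\chi$ by $o(1)$. So $\operatorname{dist}(\dot f_{j,N},\mathcal S_{j,N})\to0$ along the indices with $N_j=N$. This is a contradiction. ∎

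## IV. Worked Example

We treat the tracking example of [1, Section IV] analytically:

$$
\dot x_1=x_2,\qquad \dot x_2=-x_1-\sin x_2+g^\top u,\qquad g=(1.5+0.3\sin x_1,\ 0.25+0.2\cos x_2).
$$

The reference is $y_d=4\sin t$. The constraints are $u_1\in(-1.7,2)$, $u_2\in(-1.2,1.8)$ and $\varphi(u)=|u|^2-2.25<0$.

*No sublevel is compatible.* We use the notation and parameter values of [1]. Compatibility requires a bound $\xi>0$ such that

$$
\frac{|g|\,|u_c^*|}{g^\top G(u)g}\le\xi
$$

throughout the sublevel, for all times and all $u$ in the set $\mathcal K_{\xi,0}$ of [1, Theorem 1].

Evaluate at $t=\pi/2$ with zero errors, a point that belongs to every sublevel. There $x=(4,0)$, $\eta_2=0$, $\dot\eta_2=-4$ and $\dot g=0$. Thus $|u_c^*|=4$, $g=(1.272\ldots,\,0.45)$ and $|g|<1.36$.

Let $u\neq0$ be the last point of $\mathcal K_{\xi,0}$ on the ray from $0$ that is orthogonal to $g$ and has $u_2<0$. Then $g^\top u=0$, which is consistent with $\varrho=0$. Since $g$ is tangential at $u$, we have $g^\top Gg=3S_{\rm box}(u)|g|^2$. Here $S_{\rm box}=S^{(1)}S^{(2)}$ is the product of the channel factors, each in $(0,1]$. The definition of $\mathcal K_{\xi,0}$ leaves two cases.

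- Some $u_k$ is an endpoint of its channel interval. Then $6.75\,\xi S^{(k)}(u_k)\le2|u_k|<3$.
- The joint constraint is active, so $-\varphi(u)\le1/(4\xi)$. On this ray $|u_2|<1.2$ and $|u_1|<0.43$. Hence $-\varphi(u)>0.6$ and $\xi<0.42$.

In both cases $\xi S_{\rm box}(u)<0.45$. The quotient above is therefore

$$
\frac{4}{3|g|S_{\rm box}(u)}>\frac{0.98}{S_{\rm box}(u)}>2\xi .
$$

This holds for every $\xi$ and every $u(0)$. Thus [1, Theorem 2] covers no initial condition of this example, although the simulation reported there converges.

*Every state is recoverable.* The error obeys $\ddot e=-e-\sin x_2+g^\top u$. The points $(\pm1.5,0)$ lie in $\overline{\mathcal U}$, and the first entry of $g$ is at least $1.2$. Hence

$$
W(t,E)\supset-e+[-0.8,\,0.8].
$$

Zero error is maintained by an input with $u_2=0$ and $|u_1|\le5/6$, so the reference is strictly feasible.

Take $b=0$ and $F=-e-2\dot e$. In the ideal loop, $\ddot e+e$ equals $-2\dot e$ clipped to an interval containing $[-0.8,0.8]$. Therefore

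$$
\frac{d}{dt}\,\frac{e^2+\dot e^2}{2}\le-\min\{2\dot e^2,\ 0.8|\dot e|\}.
$$

All solutions are bounded, and Barbalat's lemma gives $\dot e\to0$. The clipping is eventually inactive, after which $\ddot e+2\dot e+e=0$. Thus $\mathcal D(0)=\mathcal R=\mathbb R^2$.

Theorem 2 now gives tracking at any rate $\lambda\in(0,1)$ from any bounded set of plant states and every admissible $u(0)$, with no profile. Theorem 3 gives any larger rate.

## V. Conclusions

For Lipschitz error dynamics with an input matrix of full row rank and a bounded convex admissible set, the admissibility-preserving tracking problem is solvable exactly when the reference is strictly feasible and the initial state is recoverable. A single scalar phase, driven by the tracking error, reproduces optimal constrained allocation without knowledge of actuator effectiveness. Finitely many offline profiles extend the guarantee to any compact recoverable set. Exact convergence by this error feedback uses growing gains, while constant gains give any prescribed accuracy. Measurement noise, zero dynamics and fixed actuator rate limits remain to be treated.

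## References

[1] S. Kumar, L. Gopikannan, S. R. Kumar and A. Sinha, "Admissibility-preserving control for multi-input systems with joint capacity constraints," arXiv:2610.00533, 2026.

[2] S. Kumar, S. R. Kumar and A. Sinha, "Admissibility-preserving control for strict-feedback nonlinear systems with asymmetric actuator constraints," arXiv:2608.15375, 2026.

[3] T. A. Johansen and T. I. Fossen, "Control allocation—A survey," *Automatica*, vol. 49, 2013.

[4] A. D. Ames, G. Notomista, Y. Wardi and M. Egerstedt, "Integral control barrier functions for dynamically defined control laws," arXiv:2006.16936, 2020.

[5] T. Berger, "Input-constrained funnel control of nonlinear systems," arXiv:2202.05494, 2022.

[6] P. S. Trakas and C. P. Bechlioulis, "Output feedback adaptive performance control," arXiv:2608.15758, 2026.

[7] D. Mu, C. Hua, Y. Li, J. Chen and R. Wei, "Fully actuated manifold constraint based output feedback control for input-constrained uncertain nonlinear systems," arXiv:2605.21439, 2026.

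[8] Y. Dong, Z. Guo and T. Berger, "Prescribed-performance tracking under limited and degraded actuation," arXiv:2611.40837, 2026.

[9] S. Drakunov, Ü. Özgüner, P. Dix and B. Ashrafi, "ABS control using optimum search via sliding modes," *IEEE Trans. Control Syst. Technol.*, vol. 3, 1995.

[10] T. R. Oliveira, L. Hsu and A. J. Peixoto, "Output-feedback global tracking for unknown control direction plants with application to extremum-seeking control," *Automatica*, vol. 47, 2011.

[11] N. O. Aminde, T. R. Oliveira and L. Hsu, "Multivariable extremum seeking control for dynamic maps through sliding modes and periodic switching function," arXiv:2407.20805, 2024.

[12] A. Scheinker and M. Krstić, "Extremum seeking with bounded update rates," *Syst. Control Lett.*, vol. 63, 2014.

[13] W. Wang, Y. Tan and Y. Pu, "Model-free output tracking of nonlinear systems via high-frequency dither," arXiv:2611.36968, 2026.

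[14] M. Ornik, S. Carr, A. Israel and U. Topcu, "Control-oriented learning on the fly," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[15] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Syst. Control Lett.*, vol. 6, 1985.

[16] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Res. Logist. Quart.*, vol. 3, 1956.

[17] A. N. Atassi and H. K. Khalil, "A separation principle for the stabilization of a class of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[18] J. G. Lee and S. Trenn, "Asymptotic tracking via funnel control," in *Proc. IEEE Conf. Decision and Control*, 2019.

[19] F. Ancona and A. Bressan, "Patchy vector fields and asymptotic stabilization," *ESAIM Control Optim. Calc. Var.*, vol. 4, 1999.

[20] P. Hartman, *Ordinary Differential Equations*, 2nd ed. SIAM, 2002.

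[21] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.
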